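# Lower Bounds for Offline Learning with Known Action Noise and Bounded Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks how much of the error caused by action noise in offline reinforcement learning can be removed when the noise and the behavior policy are known. We consider $n$ episodes of length $H$ with total reward in $[0,1]$, a fixed misclassification level in $(0,1/2)$, and deterministic policies whose trajectory importance weights are at most a constant $C>1$. With clean actions, $O(\varepsilon^{-2})$ episodes evaluate such a policy to accuracy $\varepsilon$ in any state space. With noisy actions and at least $(nH)^2$ states allowed, we find the exact limit of the minimax error. For $H^k\ll n\ll H^{k+1}$ it is a positive constant, equal to $\frac{1}{2\,k!}\int_1^C(\log x)^k\,dx$ when $C\le2$. For $C\ge4$ and $\varepsilon$ a fixed negative power of $H$, the number of episodes needed with $|S|$ states is
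$$\min\{|S|,\ H^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}\},$$
up to a factor polynomial in $H$. The same holds for finding an $\varepsilon$-optimal policy when one of two such policies is known to be optimal.

**Keywords** Offline reinforcement learning · Action noise · Minimax lower bounds

## 1 Introduction

Offline reinforcement learning (RL) evaluates and improves policies for a Markov decision process (MDP) using episodes logged by a behavior policy. Li, Gangwani and Ying [9] analyze this task under *action noise*, where the logged action may differ from the executed one. Let $c_\eta$ be the misclassification rate and $c_\pi$ the smallest action probability of the behavior policy. Their finite-horizon error bound has two parts. The first is a bias proportional to $c_\eta/(c_\pi(1-c_\eta))$, which does not decrease with more data. The second is a statistical term that needs samples from every state-action pair at every step, and hence at least $|S||A|$ episodes. They observe that the noise can often be calibrated in practice, and they ask for a finer account of how noise, distributional shift and sampling error interact.

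Either limitation can be removed in isolation. If the noise is known and the dataset is much larger than the state space, one can invert the noise and eliminate the bias. If there is no noise and the policies of interest are well covered, importance sampling works in a state space of any size. It is natural to hope for an improvement of [9] that achieves both. In this paper, we show that no such improvement has polynomial sample complexity, and we determine what can be achieved instead.

### 1.1 Related Works

Besides [9], the closest work is that of Bian, Zhou and Cui [1]. They identify policy values under hidden actions by using the next state as a proxy, and they construct an asymptotically normal estimator. Their guarantees rely on estimates of nuisance functions such as the $Q$ function and the density ratio. Zhang et al. [18] allow an adversary to replace a fraction of the transitions, which makes the value unidentifiable. In our setting the value is identified, and the obstruction is purely statistical.

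Exponential lower bounds are known in neighboring models. Sriraman et al. [15] prove one for offline imitation of a noisy expert. There the corrupted action is executed, so clean trajectories are exponentially rare. Here only the record is corrupted, and a constant fraction of the episodes follow the target policy throughout. Jajoo [6] proves one for evaluation under history-dependent logging, whereas our behavior policies are Markov. Noisy population recovery [4, 13] also inverts a known coordinatewise channel, but for an arbitrary unknown distribution on strings, and its cost is stretched exponential in the dimension.

Several of our tools have precedents. Unbiased correction of noisy labels appears in [12], and the damping of high-degree functions by input noise in [3]. Truncated expansions of importance weights are used in [16], and the link between inclusion-exclusion and polynomial approximation is developed in [10]. Hiding a small MDP behind a random partition of many states is a standard device in offline lower bounds [5, 7]. Moment matching is used as in [17], and was applied to bandit evaluation in [11].

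### 1.2 Comparison and Contributions

In the bound of [9], the noise term and the sampling term add. We find that, once the noise is known, it instead determines how fast the sampling error can fall. Our results concern finite-horizon MDPs and deterministic policies with trajectory importance weights at most $C$.

- We compute the limiting minimax evaluation error for $H^k\ll n\ll H^{k+1}$ in large state spaces (Theorem 5). As a function of $\log n/\log H$, it is a staircase whose heights do not depend on the noise level.
- For $C\ge4$, we prove a lower bound that lasts until $n$ is linear in the number of states, up to factors depending on the horizon, coverage and accuracy (Theorem 7). It applies to both errors studied in [9]: that of the estimated optimal value and that of the learned policy.
- We give upper bounds that match in the dependence on the number of states and in the quasi-polynomial exponent (Theorem 9).

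To our knowledge, a superpolynomial cost of known recording noise under bounded importance weights has not been shown before.

### 1.3 Contents

Section 2 sets up the model. Section 3 treats large state spaces and derives the exact limiting error. Section 4 treats state spaces of a prescribed size and the learning of optimal policies. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Action Noise

Consider an MDP $(S,A,\{P_h\},\{r_h\},H)$ with finite $S$ and $A$ and a fixed initial state. All rewards lie in $[0,1]$, and the return $R=r_{Hs_H}+\sum_{h<H}r_{hs_ha_h}$ is at most $1$ on every trajectory. The model of [9] takes this form after dividing its rewards by $H+1$. Write $v^\pi=\mathbb E_\pi R$ and $v^\star=\max_\pi v^\pi$.

The dataset consists of $n$ independent episodes of a behavior policy $\bar\pi$. States and rewards are recorded exactly. Each action $a_h$ is replaced by a *label* $\check a_h$, which equals $j$ with probability $\eta_{s_ha_hj}$, independently given the true trajectory. We assume
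$$c_\eta:=\max_{s,a}\sum_{j\ne a}\eta_{saj}\le c,\qquad 0<c<\tfrac12,\qquad\text{and set}\quad \tau:=\frac{c(1-c)}{(1-2c)^2}.$$

**Lemma 1** *For each state $s$ and action $a^\circ$, there is a function $w:A\to\mathbb R$, determined by $\eta$, such that for every true action $a$,*
$$\mathbb E[w(\check a)\mid s,a]=\mathbf 1\{a\ne a^\circ\},\qquad \operatorname{Var}(w(\check a)\mid s,a)\le\tau .$$

**Proof** The matrix $\eta_{s\cdot\cdot}$ is strictly diagonally dominant, so the first equation has a unique solution. Let $\Delta=\max w-\min w$. Taking $a$ to be a maximizer and then a minimizer of $w$ gives $(1-2c)\Delta\le1$.

The variance is convex in the vector $w$, so over the cube $[\min w,\max w]^A$ it is largest at a vertex. At a vertex, $w(\check a)$ takes at most two values, one of them with probability at least $1-c$. The variance is therefore at most $c(1-c)\Delta^2\le\tau$. □

### 2.2 Coverage and Minimax Errors

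For $C>1$, a deterministic policy $\pi$ is *$C$-covered* if
$$\prod_{h<H}\bar\pi_{h,s_h,\pi_h(s_h)}\ge 1/C$$
on every trajectory that has positive probability under $\pi$. Throughout, $\lambda=\log C$.

The learner knows $S,A,H,C,\bar\pi$ and $\eta$. We consider three tasks.

- Given a $C$-covered policy $\pi$, estimate its value, with error $\mathbb E|\hat v-v^\pi|$.
- Given two $C$-covered policies, at least one of them optimal, estimate the optimal value, with error $\mathbb E|\hat v-v^\star|$.
- Given the same information, output any policy $\hat\pi$, with error $\mathbb E[v^\star-v^{\hat\pi}]$.

Let $\mathrm{Err}_0,\mathrm{Err}_1,\mathrm{Err}_2$ be the respective minimax errors over all instances with horizon $H$, $c_\eta\le c$ and $|S|\le N_{\rm st}$. The value $N_{\rm st}=\infty$ allows every finite state space. Evaluating both candidates and keeping the one with the larger estimate shows that
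$$\mathrm{Err}_1,\ \mathrm{Err}_2\le2\,\mathrm{Err}_0.\tag{1}$$
Without noise, importance sampling [14] applied to $R-\frac12$ has variance at most $C/(4n)$. All three errors are then at most $\sqrt{C/n}$, for any $H$ and $N_{\rm st}$.

We use Le Cam's inequality in the following form. If two nonnegative losses sum to at least $\Delta$ for every output of the learner, then
$$\max\{\mathbb E_+\mathrm{loss}_+,\ \mathbb E_-\mathrm{loss}_-\}\ge\tfrac{\Delta}{2}\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{2}$$
The laws $\mathbb P_\pm$ of the dataset may be mixtures over instances.

## 3 Large-State Analysis of Action Noise

The minimax error turns out to be governed by a problem of polynomial approximation. For $X\sim\mathrm{Poisson}(\lambda)$, define
$$E_k(C):=\min_{\deg q\le k}\ \mathbb E\,\big|C\,\mathbf 1\{X=0\}-q(X)\big| .\tag{3}$$
The minimum is attained. It is positive, because a polynomial that vanishes at all positive integers also vanishes at $0$.

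### 3.1 Upper Bound

**Lemma 2** *Let $I_k=\frac1{k!}\int_1^C(\log x)^k\,dx$. The polynomial $q_k(x)=C\sum_{j\le k}(-1)^j\binom xj$ has error $I_k$ in (3). Hence*
$$E_k(C)\le I_k\le \frac{C\lambda^{k+1}}{(k+1)!}.$$
*If $C\le2$, then $E_k(C)=I_k$.*

**Proof** Let $\mu(x)=\lambda^x/(C\,x!)$. We have $q_k(0)=C$ and $q_k(x)=C(-1)^k\binom{x-1}k$ for integers $x\ge1$. The error of $q_k$ is therefore
$$\sum_{x>k}\binom{x-1}{k}\frac{\lambda^x}{x!}=\frac1{k!}\int_0^\lambda t^ke^t\,dt=I_k.\tag{4}$$
Bounding $e^t$ by $C$ gives the second inequality.

For any polynomial $u$ of degree at most $k$, the error of $q_k+u$ is at least
$$I_k+\sum_{j\le k}\mu(j)|u(j)|-\sum_{x>k}\mu(x)|u(x)|.$$
Lagrange interpolation at $0,\dots,k$ gives $|u(x)|\le\sum_{j\le k}\binom xj\binom{x-j-1}{k-j}|u(j)|$ for $x>k$. Since $\mu(x)\binom xj=\mu(j)\lambda^{x-j}/(x-j)!$, identity (4) yields
$$\sum_{x>k}\mu(x)|u(x)|\le\sum_{j\le k}\mu(j)\,I_{k-j}\,|u(j)|.$$
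If $C\le2$, then $I_i\le I_0=C-1\le1$ for all $i$, so $q_k$ is optimal. □

The next lemma converts any polynomial into an estimator.

**Lemma 3** *Let $q(x)=\sum_{j\le k}\alpha_j\binom xj$. For every $N_{\rm st}$,*
$$\mathrm{Err}_0\le\frac12\,\mathbb E\big|C\,\mathbf 1\{X=0\}-q(X)\big|+\|\alpha\|_1\sqrt{\frac{C^3(1+\tau H)^k}{n}} .$$

**Proof** In one episode, put
$$\ell_h=-\log\bar\pi_{h,s_h,\pi_h(s_h)},\qquad D_h=\mathbf 1\{a_h\ne\pi_h(s_h)\}.$$
Call step $h$ *active* if $\ell_h>0$ and $\ell_0+\dots+\ell_h\le\lambda$. This depends only on $s_0,\dots,s_h$. Let $\ell_*=\lambda-\sum_{\text{active}}\ell_h\ge0$, and define
$$G(z)=e^{z\ell_*}\prod_{h\text{ active}}\big(1+D_h\beta_h(z)\big),\qquad \beta_h(z)=\frac{e^{z\ell_h}-1}{1-e^{-\ell_h}} .$$

Given the trajectory, form a count $X$ as a sum of independent variables. One is $\mathrm{Poisson}(\ell_*)$. In addition, each active step with $D_h=1$ contributes a $\mathrm{Poisson}(\ell_h)$ variable conditioned to be positive. Then
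$$G(z)=\mathbb E[(1+z)^X\mid\text{trajectory}].$$
Given the past and $s_h$, an active factor $1+D_h\beta_h(z)$ has mean $e^{z\ell_h}$. Thus $e^{-z\lambda}G(z)$ is a product of factors with conditional mean one, and $\mathbb E G(z)=e^{z\lambda}$. This shows that $X\sim\mathrm{Poisson}(\lambda)$ in every MDP.

Next, $CG(-1)=\prod_{\text{active}}(1-D_h)e^{\ell_h}$ is the importance weight of $\pi$. Indeed, both vanish if an active step deviates from $\pi$. Suppose that no active step does. As long as the episode has followed $\pi$, coverage implies that the next step is either active or has $\ell_h=0$, and in both cases $D_h=0$. So the episode follows $\pi$ throughout, and the product equals $\prod_he^{\ell_h}$. Consequently,
$$v^\pi=\tfrac12+\mathbb E\big[(R-\tfrac12)\,C\,\mathbf 1\{X=0\}\big].\tag{5}$$

Let $\tilde D_h$ be the unbiased estimate of $D_h$ from Lemma 1. Substituting it for $D_h$ in $G$ gives an observable power series $\tilde G(z)=\sum_j\tilde G_jz^j$. The labels are conditionally independent, so
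$$\mathbb E[\tilde G_j\mid\text{trajectory}]=\mathbb E\Big[\binom Xj\Bigm|\text{trajectory}\Big].$$
Our estimator is the average over episodes of
$$Z=\tfrac12+(R-\tfrac12)\sum_{j\le k}\alpha_j\tilde G_j .$$
By (5) and $|R-\frac12|\le\frac12$, its bias is at most the first term in the lemma.

To bound the variance, take complex $z$ with $|z|^2=1/(1+\tau H)$, and write $y=e^{\ell_h}$. Convexity gives $|e^{z\ell_h}-1|\le e^{|z|\ell_h}-1\le|z|(y-1)$, so $|\beta_h(z)|\le|z|y$. Given the past and $s_h$, the variable $\tilde D_h$ has mean $1-1/y$ and second moment at most $1-1/y+\tau$. Under the same conditioning,
$$\mathbb E\,|1+\tilde D_h\beta_h(z)|^2\le1+2(y-1)+y(y-1)+\tau|z|^2y^2\le y^3(1+\tau|z|^2).$$
Since $|e^{z\ell_*}|^2\le e^{3\ell_*}$, we have
$$|\tilde G(z)|^2\le C^3\prod_{h\text{ active}}|1+\tilde D_h\beta_h(z)|^2e^{-3\ell_h}.$$
Successive conditioning gives $\mathbb E|\tilde G(z)|^2\le C^3(1+\tau|z|^2)^H\le eC^3$. By Parseval's identity on this circle, $\mathbb E\tilde G_j^2\le eC^3(1+\tau H)^j$. The standard deviation of $Z$ is thus at most $\|\alpha\|_1\sqrt{C^3(1+\tau H)^k}$. □

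### 3.2 Lower Bound

We describe a family of MDPs in enough generality for Section 4 as well. There are two actions, $0$ and $1$. The behavior policy plays $1$ with probability $p\in(0,1)$ everywhere, and each label is flipped with probability $c$. Fix positive integers $T,M,J,d$ and the following objects.

- Functions $f,g:\{0,\dots,T\}\to\mathbb R$ with $|f|+|g|\le\rho<1$, where $f$ is orthogonal under $\mathrm{Bin}(T,p)$ to all polynomials of degree less than $d$.
- A law for $(\xi,\zeta)\in[0,1]\times\{\pm1\}$ with at most $J+1$ atoms, such that
$$\mathbb E[\zeta\xi^j]=0\qquad\text{for }2\le j\le J.\tag{6}$$

Each episode draws $(\xi,\zeta)$ independently at its first transition. Its *hidden state* at step $h\in\{1,\dots,T\}$ is
$$\omega_h=(\xi,\zeta,X_h),\qquad X_h=a_0+\dots+a_{h-1}.$$
Let $\mu_h$ be the law of $\omega_h$ under $\bar\pi$. There are at most $L=(J+1)(T+1)$ hidden states.

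Draw $\phi_h(s)\sim\mu_h$ independently for all $h\le T$ and $s\in[M]$. These maps are part of the MDP and are shared by all episodes. The observed state at step $h$ is uniform on $\phi_h^{-1}(\omega_h)$. If that set is empty, it is a reserve state assigned to $\omega_h$. For fixed $\phi$, the observed state determines the hidden one, so the process is an MDP.

Finally, fix a sign $\sigma=\pm1$. From step $T$, regardless of the action, the episode moves to a terminal state $y\in\{\pm1\}$ with probability
$$\tfrac12\Big(1+y\,\xi\big(\sigma\zeta f(X_T)+g(X_T)\big)\Big).\tag{7}$$
The only reward is the terminal reward $\mathbf 1\{y=1\}$. The horizon is $T+1$, and there are at most $M+L+3$ states. Let $\mathbb P_\sigma$ be the law of the dataset, averaged over $\phi$.

**Lemma 4** *Put $\theta=enT/M$, $\delta=n\theta^J+\theta^2$ and $B=(2+2/\tau)^d/(1-\rho)$. If $B\theta\le\frac12$ and $\delta\le\frac12$, then*
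$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\sqrt{\delta+J^2T\theta}+\sqrt{\frac{8n\,(p/\tau)^d}{1-\rho}} .$$

**Proof** *Step 1: the collision graph.* For an array of states $\mathbf s=(s^i_h)\in[M]^{n\times T}$, form the bipartite graph that joins episode $i$ to the *cells* $(h,s_h^i)$. Only occupied cells are included. Let $t_i$ be the number of episodes in the component of $i$. Let $\mathcal G$ be the event that the graph is a forest and all $t_i\le J$.

Suppose that $\mathbf s$ is uniform. Two episodes share a cell with probability at most $T/M$. Summing over labeled trees on $t$ episodes, and exposing each tree from its root, gives
$$\Pr(t_i\ge t)\le\binom{n-1}{t-1}t^{t-2}(T/M)^{t-1}\le\theta^{t-1}.\tag{8}$$
A cycle through $l\ge2$ episodes is specified by at most $(nT)^l$ choices of episodes and steps. It imposes $l$ equalities on disjoint pairs of entries of $\mathbf s$. A cycle therefore exists with probability at most $\sum_{l\ge2}(nT/M)^l\le\theta^2$. Hence $\Pr(\mathcal G)\ge1-\delta$.

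*Step 2: an auxiliary law.* Define $\mathbb Q_\sigma$ as follows. Draw $\mathbf s$ uniformly from $\mathcal G$, and treat its components independently. In each component, choose a root episode and draw its hidden path under $\bar\pi$. Then proceed outward. An episode joined to its parent by a cell at step $h$ inherits $(\xi,\zeta)$. Its first $h$ actions are a uniformly random permutation of the parent's first $h$ actions, and its later actions are drawn afresh. Labels and terminal states are generated as in the MDP.

Each new hidden path has the behavior law conditioned on its value at the shared cell. Thus, given $\mathbf s$, the hidden paths $\boldsymbol\omega$ have mass
$$W(\boldsymbol\omega\mid\mathbf s)=\prod_i\Pr\nolimits_{\bar\pi}(\omega^i)\prod_{\text{cells }o=(h,s)}\mu_h(\omega_o)^{1-\deg o},$$
provided that all episodes at each cell $o$ have a common hidden state $\omega_o$. This expression does not depend on the roots. In particular, any episode may serve as the root, and every episode has the behavior law as its marginal.

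*Step 3: comparison with the true law.* Let $m_h(\omega)=|\phi_h^{-1}(\omega)|$. Let $\mathbb E'$ denote expectation over $\phi$, conditioned on its taking the value $\omega_o$ at each occupied cell. On the support of $\mathbb Q_\sigma$,
$$\mathbb P_\sigma(\mathbf s,\boldsymbol\omega)=M^{-nT}\,W(\boldsymbol\omega\mid\mathbf s)\ \mathbb E'\prod_{i,h}\frac{M\mu_h(\omega_h^i)}{m_h(\omega_h^i)} .$$
Moreover,
$$\mathbb E'm_h(\omega)=M\mu_h(\omega)+\sum_{o\text{ at step }h}\big(\mathbf 1\{\omega_o=\omega\}-\mu_h(\omega)\big).$$
By $1/x\ge e^{1-x}$ and Jensen's inequality, the expectation of the product is at least $e^{-\Xi}$, where
$$\Xi=\frac1M\sum_{i,h}\ \sum_{o\text{ at step }h}\Big(\frac{\mathbf 1\{\omega_o=\omega^i_h\}}{\mu_h(\omega_h^i)}-1\Big).$$

Take expectations under $\mathbb Q_\sigma$, given $\mathbf s$. If $o$ lies outside the component of $i$, the two hidden states are independent with law $\mu_h$, and the summand has mean zero. At most $J$ cells at step $h$ lie inside that component. Each contributes at most $\mathbb E[1/\mu_h(\omega^i_h)]\le L$. Therefore
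$$\mathrm{KL}(\mathbb Q_\sigma\|\mathbb P_\sigma)\le-\log(1-\delta)+\frac{nTJL}{M}\le2\delta+2J^2T\theta .\tag{9}$$
The remaining variables have the same conditional law under both measures, so (9) also holds for the dataset.

*Step 4: the information in the labels.* Work under $\mathbb Q_\sigma$ with $\mathbf s$ fixed. Consider a component with $t$ episodes. Let $\mathcal L$ denote all its labels, and let $f_i=f(X^i_T)$. We claim that
$$\mathbb E\big[\mathbb E[f_i\mid\mathcal L]^2\big]\le(p/\tau)^d\,(2+2/\tau)^{d(t-1)}.\tag{10}$$

Root the component at $i$, and reveal the permutations and the fresh actions of the other episodes. This can only increase the left side. Every episode contains at most one copy of each root action $a_h$. So the relevant observations are lists $\mathcal L_h$ of at most $t$ independent noisy labels of $a_h$, and the pairs $(a_h,\mathcal L_h)$ are independent over $h$.

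Let $\chi_h=(a_h-p)/\sqrt{p(1-p)}$, and let $\nu_a$ be the law of $\mathcal L_h$ given $a_h=a$. For a single label, the chi-square divergence between the two laws is $1/\tau$. Hence
$$\begin{aligned}
\mathbb E\big[\mathbb E[\chi_h\mid\mathcal L_h]^2\big]&=p(1-p)\sum\frac{(\nu_1-\nu_0)^2}{p\nu_1+(1-p)\nu_0}\\
&\le p\big((1+1/\tau)^t-1\big)\le\frac p\tau\,(2+2/\tau)^{t-1}.
\end{aligned}$$
The left side is also at most $1$.

Expand $f_i$ in the orthonormal basis $\prod_{h\in I}\chi_h$. The conditional expectation of such a product given $X_T$ is a polynomial of degree at most $|I|$, so only sets with $|I|\ge d$ occur. Conditioning on the labels maps the basis to the orthogonal family $\prod_{h\in I}\mathbb E[\chi_h\mid\mathcal L_h]$. Since $\mathbb Ef_i^2\le1$, this proves (10).

*Step 5: the information in the rewards.* All episodes in the component share $(\xi,\zeta)$, which is independent of their actions and labels. With $g_i=g(X_T^i)$, their terminal states satisfy
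$$\mathbb Q_\sigma(y\mid\mathcal L)=2^{-t}\,\mathbb E\Big[\prod_i\big(1+y_i\xi(\sigma\zeta f_i+g_i)\big)\Bigm|\mathcal L\Big]\ge2^{-t}(1-\rho)^t .$$
When the product is expanded, each term that depends on $\sigma$ carries a factor $\mathbb E[\zeta\xi^j]$ with $1\le j\le t\le J$. By (6), only $j=1$ survives:
$$\mathbb Q_+(y\mid\mathcal L)-\mathbb Q_-(y\mid\mathcal L)=2^{1-t}\,\mathbb E[\zeta\xi]\sum_iy_i\,\mathbb E[f_i\mid\mathcal L].$$
The chi-square divergence of these conditional laws, and hence their KL divergence, is at most $4(1-\rho)^{-t}\sum_i\mathbb E[f_i\mid\mathcal L]^2$.

The array $\mathbf s$ and the labels have the same law for both signs. Summing over components, and using (10), (8) and $\Pr(\mathcal G)\ge\frac12$, we obtain for the dataset
$$\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)\le\frac{4n(p/\tau)^d}{1-\rho}\cdot2\sum_{t\ge1}(B\theta)^{t-1}\le\frac{16n(p/\tau)^d}{1-\rho}.$$
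The lemma follows from this bound and (9), by Pinsker's inequality and the triangle inequality. □

The two bounds meet in the limit of a long horizon.

**Theorem 5** *Fix $C>1$, $c\in(0,\frac12)$ and an integer $k\ge0$. Let $H\to\infty$ with $n/H^k\to\infty$, $n/H^{k+1}\to0$ and $N_{\rm st}\ge(nH)^2$. Then*
$$\mathrm{Err}_0\longrightarrow\tfrac12E_k(C)>0 .$$
*For $C\le2$, the limit equals $\frac1{2\,k!}\int_1^C(\log x)^k\,dx$.*

**Remark 1** The hard instances have $c_\pi\sim\lambda/H$, so the ratio $c_\eta/c_\pi$ of [9] is of order $H$. Each further factor of this ratio in the sample size buys exactly one more degree in (3). The bound of [9] exceeds the range of the values on these instances, so there is no conflict with it.

**Proof** Lemma 3, applied to a minimizer in (3), gives $\limsup\mathrm{Err}_0\le E_k(C)/2$.

For the converse, let $T=H-1$ and choose $p$ with $(1-p)^H=1/C$. The policy that always plays $0$ is then $C$-covered, and $p\le\lambda/H$. Let $X_T\sim\mathrm{Bin}(T,p)$. Linear programming duality provides a function $f_0$ with $|f_0|\le1$, orthogonal to all polynomials of degree at most $k$, such that
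$$f_0(0)=\min_{\deg q\le k}\mathbb E\Big|\frac{\mathbf 1\{X_T=0\}}{(1-p)^T}-q(X_T)\Big| .$$

This minimum is at most $1$, and the binomial probabilities converge to those of $\mathrm{Poisson}(\lambda)$. The minimizers are therefore bounded at $0,\dots,k$, so their coefficients are bounded. Passing to convergent subsequences and applying Fatou's lemma gives $\liminf f_0(0)\ge E_k(C)$.

Fix $\rho\in(0,1)$ and use the construction with
$$f=\rho f_0,\quad g=0,\quad d=k+1,\quad J=1,\quad \xi=\zeta=1,\quad M=(nH)^2-2H-3.$$
Then $n\theta=O(1/H)$, $T\theta=O(1/n)$ and $n(p/\tau)^{k+1}\to0$. Lemma 4 gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to0$. For every $\phi$, the value of the target policy is $\frac12+\frac12\sigma\rho f_0(0)$. By (2), $\liminf\mathrm{Err}_0\ge\rho E_k(C)/2$. Letting $\rho\to1$ proves the limit, and Lemma 2 gives the closed form. □

### 3.3 Numerical Values

Take $C=2$, so that a logged episode follows the target policy from start to finish with probability at least one half. Evaluating the formula in Theorem 5 gives the following limits, for every fixed $c\in(0,\frac12)$.

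| Number of episodes | Limit of $\mathrm{Err}_0$ |
|---|---|
| $1\ll n\ll H$ | 0.5000 |
| $H\ll n\ll H^2$ | 0.1931 |
| $H^2\ll n\ll H^3$ | 0.0471 |
| $H^3\ll n\ll H^4$ | 0.0084 |
| $H^4\ll n\ll H^5$ | 0.0012 |

With clean actions, every entry would be zero.

## 4 Finite-State Analysis with Action Noise

Theorem 5 uses so many states that episodes almost never meet before their terminal states. It therefore leaves open whether about $\sqrt{|S|}$ episodes suffice. It also concerns a prescribed policy, whereas [9] competes with the optimal one. This section addresses both points.

### 4.1 Lower Bound

The following lemma supplies the law required in (6).

**Lemma 6** *For every $J\ge1$, there is a law on $[0,1]\times\{\pm1\}$ with at most $J+1$ atoms that satisfies (6) and $\mathbb E[\zeta\xi]=1/(2J^2)$.*

**Proof** Markov's inequality [2] states that $\max_{[0,1]}|q'|\le2J^2\max_{[0,1]}|q|$ for polynomials of degree at most $J$. Suppose that $(1/(2J^2),0,\dots,0)$ lies outside the convex hull of the compact set
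$$\{\pm(\xi,\xi^2,\dots,\xi^J):\ \xi\in[0,1]\}.$$
A separating hyperplane then gives a polynomial of degree at most $J$ with $q'(0)/(2J^2)>\max_{[0,1]}|q|$, a contradiction. Carathéodory's theorem bounds the number of atoms. □

**Theorem 7** *For each $c\in(0,\frac12)$ there is a constant $K$ with the following property. Let $C\ge4$, let $d\ge1$ be an integer, and let $H\ge d+2$. If*
$$1\le n\le\min\Big\{\Big(\frac{H}{K\log C}\Big)^d,\ \frac{N_{\rm st}}{K^dH^2}\Big\},$$
*then, for $i=0,1,2$,*
$$\mathrm{Err}_i\ge\frac1{64\,d^2}\,\min\Big\{1,\frac{\log C}{4d}\Big\}^d .$$
*If $N_{\rm st}=\infty$, the factor $64d^2$ may be replaced by $32$.*

**Remark 2** The instances have two actions, symmetric state-independent noise, and a behavior policy that ignores the state. The learner may output any policy, including a randomized or history-dependent one.

**Proof** Let $T=H-2$ and choose $p$ with $(1-p)^{T+1}=2/C$. Then $p\le2\lambda/H$.

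*The function $f_0$.* Among the first $T$ steps, select $d$ disjoint blocks of length $m=\lfloor T/d\rfloor$. Put $p_0=(1-p)^m$ and
$$F=\prod_{\text{blocks}}\frac{\mathbf 1\{\text{all actions in the block are }0\}-p_0}{\max\{p_0,1-p_0\}},\qquad f_0(x)=\mathbb E[F\mid X_T=x].$$
Clearly $|f_0|\le1$. A monomial in fewer than $d$ actions misses some block, and so is orthogonal to $F$. Hence $f_0$ is orthogonal to all polynomials of degree less than $d$. Since $T+1\le2dm$ and $\log(C/2)\ge\lambda/2$, we have $1/p_0-1\ge\log(1/p_0)\ge\lambda/(4d)$. Thus
$$f_0(0)=\min\{1,\,1/p_0-1\}^d\ge\min\{1,\lambda/(4d)\}^d.\tag{11}$$

*The MDP.* Use the construction of Section 3.2 with $J=d$, the law from Lemma 6, and
$$f=f_0/4,\qquad g(0)=\tfrac14,\qquad g(x)=-\tfrac14\ \ (x>0),\qquad \rho=\tfrac12 .$$
The quantity $\sigma\zeta f(x)+g(x)$ is nonnegative at $x=0$ and nonpositive elsewhere. By (7), always playing $0$ is optimal for every $\sigma$ and $\phi$. Its value is $v_0+\sigma\Delta$, where
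$$v_0=\frac12+\frac{\mathbb E\xi}{8},\qquad \Delta=\frac{f_0(0)\,\mathbb E[\zeta\xi]}{8}=\frac{f_0(0)}{16d^2}.$$

Now prepend one step, at which the behavior policy tosses a fair coin. Action $0$ enters the MDP just described. Action $1$ enters a separate state, where the episode waits and finally receives reward $1$ with probability $v_0$. After the first step, the behavior policy plays $1$ with probability $p$ on both branches.

The two candidate policies choose a branch and then always play $0$. Both are $C$-covered, and one of them is optimal. None of the information given to the learner depends on $\sigma$ or $\phi$. The dataset can be simulated from $n$ episodes of the original construction without knowing $\sigma$ or $\phi$, so Lemma 4 still bounds the total variation distance.

*The parameters.* Take $M=\lceil K^dH^2n/2\rceil$. Since $L\le H^2$, the number of states is at most $M+L+5\le N_{\rm st}$ for large $K$. We have $\theta\le2e/(K^dH)$, and hence
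$$B\theta\le4e\Big(\frac{2+2/\tau}{K}\Big)^d,\qquad n\theta^d\le\Big(\frac{2e}{K^2}\Big)^d,$$
$$d^2T\theta\le\frac{2ed^2}{K^d},\qquad n\Big(\frac p\tau\Big)^d\le\Big(\frac{2}{K\tau}\Big)^d .$$
These bounds tend to zero as $K\to\infty$, uniformly in $d$. For a $K$ depending only on $c$, Lemma 4 therefore gives total variation distance at most $\frac12$.

*The three errors.* Between the two signs, the value of the first candidate changes by $2\Delta$, and $v^\star$ changes by $\Delta$. A policy that initially plays $0$ with probability $x$ loses at least $(1-x)\Delta$ when $\sigma=1$, and at least $x\Delta$ when $\sigma=-1$. In all three tasks, (2) gives error at least $\Delta/4$. Together with (11), this proves the bound.

If $N_{\rm st}=\infty$, take instead $J=1$, $\xi=\zeta=1$ and $M$ sufficiently large. The same argument applies with $\Delta=f_0(0)/8$. □

### 4.2 Upper Bound

Fitted evaluation [8] with corrected labels shows that linear dependence on the number of states is sufficient.

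**Lemma 8** *For all $n\ge1$,*
$$\mathrm{Err}_0\le4\sqrt{\frac{(1+\tau)\,C^3H^3N_{\rm st}}{n}}.$$

**Proof** The bound is trivial for $n<H$. Otherwise, form $H$ disjoint batches of $n'=\lfloor n/H\rfloor$ episodes. Set $\hat v_H(s)=r_{Hs}$, which is observed whenever it is needed. For $h=H-1,\dots,0$, average
$$\frac{1-\tilde D_h}{\bar\pi_{h,s,\pi_h(s)}}\big(r_{hsa_h}+\hat v_{h+1}(s_{h+1})\big)$$
over the episodes of batch $h$ with $s_h=s$. Use zero if there are none or if the denominator vanishes. Clip the result to $[0,1]$ to obtain $\hat v_h(s)$.

Let $\mu^\pi_h$ and $\bar\mu_h$ be the state distributions of $\pi$ and $\bar\pi$. Coverage gives $\mu_h^\pi\le C\bar\mu_h$. It also shows that the denominator is at least $1/C$ wherever $\mu^\pi_h(s)>0$. At such a state, given the later batches, each summand has mean
$$r_{h,s,\pi_h(s)}+P_{h,s,\pi_h(s),\cdot}\,\hat v_{h+1}$$
and second moment at most $4(1+\tau)C^2$.

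Let $\epsilon_h(s)$ be the deviation of the unclipped average from this mean, and let $N\sim\mathrm{Bin}(n',\bar\mu_h(s))$ be the number of summands. Then
$$\mathbb E\,\epsilon_h(s)^2\le4(1+\tau)C^2\,\mathbb E\frac{2}{N+1}\le\frac{8(1+\tau)C^2}{n'\bar\mu_h(s)} .$$
Clipping does not increase the distance to the true value. The Bellman equation therefore gives
$$\mathbb E|\hat v_0(s_0)-v^\pi|\le\sum_{h,s}\mu_h^\pi(s)\,\mathbb E|\epsilon_h(s)|.$$
The claim follows from $\sum_s\mu_h^\pi(s)/\sqrt{\bar\mu_h(s)}\le\sqrt{C|S|}$ and $n'\ge n/(2H)$. □

Let $n_i(\varepsilon)$ be the least $n\ge1$ for which $\mathrm{Err}_i\le\varepsilon$. Combining the bounds gives the sample complexity.

**Theorem 9** *Fix $c\in(0,\frac12)$, $b>0$ and $i\in\{0,1,2\}$, and let $H\to\infty$.*

*(a) Fix $C\ge4$. Let $\varepsilon=H^{-b}$ and $\Lambda=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Uniformly in $N_{\rm st}$,*
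$$\min\big\{N_{\rm st}H^{-2-o(1)},\,H^{(1-o(1))\Lambda}\big\}\le n_i(\varepsilon)\le\min\big\{O(N_{\rm st}H^{3+2b}),\,H^{(1+o(1))\Lambda}\big\}.$$

*(b) Fix $\varepsilon\in(0,\frac1{32})$. Let $C=H^b$ and $N_{\rm st}=\infty$. Then $n_i(\varepsilon)=H^{\Theta(\log H)}$.*

**Remark 3** In both cases $\lceil C/\varepsilon^2\rceil$ clean episodes suffice, a number polynomial in $H$. Under known action noise, no bound polynomial in $H$, $C$, $1/\varepsilon$ and $\log|S|$ is possible.

**Proof** Lemmas 2 and 3, together with (1), give
$$\mathrm{Err}_i\le\frac{C\lambda^{k+1}}{(k+1)!}+2(k+1)\sqrt{\frac{C^5(1+\tau H)^k}{n}}\qquad\text{for every }k\ge0.\tag{12}$$

(a) By Stirling's formula, the first term is at most $\varepsilon/2$ for some $k=(1+o(1))\Lambda$. The second is at most $\varepsilon/2$ once
$$n\ge16(k+1)^2C^5(1+\tau H)^k/\varepsilon^2=H^{(1+o(1))\Lambda}.$$
Lemma 8 and (1) give the other upper bound.

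For the lower bound, take the largest $d$ for which the error bound in Theorem 7 exceeds $\varepsilon$. Then $d=(1+o(1))\Lambda=o(\log H)$. Thus $K^d=H^{o(1)}$ and $(H/(K\log C))^d=H^{(1+o(1))\Lambda}$, as required.

(b) Take $k+1=\lceil e^2\lambda\rceil$ in (12). The first term is at most $C^{1-e^2}$, which tends to zero, and $n=H^{O(\log H)}$ makes the second at most $\varepsilon/2$. For the lower bound, apply the last statement of Theorem 7 with $d=\lfloor\lambda/4\rfloor$. □

## 5 Conclusion and Discussion

We have examined how far the guarantees of [9] can be improved under favorable conditions: the noise and the behavior policy are known, and the relevant policies are deterministic with bounded importance weights. The bias can then be removed at every noise level below $1/2$. In the worst case, however, the dataset must still grow linearly with the state space, up to polynomial factors in the horizon, until it reaches a quasi-polynomial size. With clean actions, the same tasks need a number of episodes that depends on neither the state space nor the horizon.

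Three questions remain open. The powers of $H$ that multiply $N_{\rm st}$ in Theorem 9 do not match. Theorem 5 does not describe the transitions at $n\asymp H^k$. Finally, we have not treated randomized target policies or the discounted model of [9].
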